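# Single Component Failures and the Limits of Linear Time-Invariant Distributed Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $m>1$, an example is given of a continuous-time, $m$-channel linear system which any one agent can stabilize alone, but which no linear time-invariant controller can stabilize both nominally and after each possible failure of a single scalar sensor or actuator. This holds whatever the controller's order and neighbor graph. The example comes from an exact threshold. Suppose each channel has one actuator, all actuators act along the same vector, the system is controllable, and it remains observable after any one sensor is lost. Then all single failures can be tolerated at every convergence rate if and only if fewer than $m$ sensors suffice to observe the system. For a general jointly controllable, jointly observable system, every rate is attainable over any strongly connected graph, provided the failures considered preserve these two properties and one component in each connected block of the transfer matrix is exempt from failure.

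## I. Introduction

A familiar way to make a feedback system reliable is to replicate its channels. Suppose that $(A,b)$ is controllable and that each of $m>1$ agents measures the whole state of
$$\dot x=Ax+b(u_1+\cdots+u_m).$$
Let $X$ be the positive definite solution of $(A+\alpha I)'X+X(A+\alpha I)-2Xbb'X+I=0$. With the controls $u_i=-b'Xx$, the state decays faster than $e^{-\alpha t}$ as long as at least one agent is working. Since the total loss of $m-1$ agents is so easily handled, one might expect the loss of one scalar sensor or one actuator to be manageable too. In general it is not.

The question comes from Wang, Fullmer, Liu and Morse [1]. They show that a jointly controllable, jointly observable multi-channel system can be given any convergence rate by linear time-invariant distributed control over a strongly connected graph. They close by observing that centrally designed controllers such as theirs are typically defeated by one broken link or one failed component, and they call for less centralized designs. The aim of this paper is to determine how much of this fragility can be removed.

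Link breaks which preserve strong connectivity turn out to be harmless. So are single failures of redundant components, if one component in each block of the system is dependable (Theorem 1). Without a dependable component there is an obstruction which no linear time-invariant design can avoid. It is characterized exactly for systems whose actuators all act along one vector (Theorem 2).

## II. The Problem

The process is the real, $n$-dimensional system
$$\dot x=Ax+\sum_{i=1}^mB_iu_i,\qquad y_i=C_ix,\quad i\in\mathbf m=\{1,\dots,m\},\tag{1}$$
with $m>1$. Write $B=[B_1\ \cdots\ B_m]$, $C=\operatorname{column}\{C_1,\dots,C_m\}$ and $G=C(sI-A)^{-1}B$. Throughout, $(A,B)$ is controllable and $(C,A)$ is observable.

The $p$ rows $c_k$ of $C$ are the *sensors* and the $q$ columns of $B$ are the *actuators*. All are assumed nonzero. A *component* is a sensor or an actuator, and it *fails* when its row or column is replaced by zero. It is *redundant* if (1) remains controllable and observable after its failure.

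A *controller* is any real, finite-dimensional system
$$\dot z=A_cz+B_cy,\qquad u=C_cz+D_cy.\tag{2}$$
Its matrices do not change when a failure occurs. Every linear time-invariant distributed controller, including that of [1], has this form. Negative results for (2) therefore hold for every neighbor graph. Positive results are transferred to distributed controllers in §VI.

Let $M$ be the closed-loop state matrix, and let $M_e$ be that matrix after component $e$ alone has failed. Given a set $\mathcal E$ of components, the controller is *$\mathcal E$-tolerant with rate $\alpha$* if the spectra of $M$ and of all $M_e$, $e\in\mathcal E$, lie in $\operatorname{Re}s<-\alpha$. It is *fully tolerant* if $\mathcal E$ contains every component.

The problem is to decide when tolerant controllers exist for every rate. An uncontrollable or unobservable eigenvalue cannot be moved, so each member of $\mathcal E$ must be redundant.

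### A. Reliable Control

The results of [1] are developed further in [2]. Kim, Lee and Shim [3] allow whole agents to join and leave. They do so by recomputing gains on line, so their plug-and-play controller is not of the form (2).

Fixed centralized controllers which survive sensor or actuator failures are studied in [4], [5], and the role of the diagonal entries of the closed-loop maps is known from this literature. The closest earlier result is that of Stoustrup and Blondel [6]. They show that the loss of a sensor can be tolerated when the process is stabilizable and detectable from each output, and they treat actuators dually. When $\mathcal E$ contains only sensors or only actuators, Theorem 1 is essentially their result. What is new here concerns one controller facing failures of both kinds.

Value distribution theory was used by Blondel, Gevers, Mortini and Rupp [7] to obstruct the simultaneous stabilization of three specially chosen plants. Here the plants cannot be chosen separately, since they are the failure modes of one system. The tool needed belongs to the theory of Borel, Bloch and Cartan on vanishing sums of zero-free functions [8]. Recent advances in that theory are due to Yamanoi [9] and to Eremenko, Xu and Zhang [10].

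## III. Failure Ratios

Fix $\alpha$ and let $\Omega=\{s:\operatorname{Re}s\ge-\alpha\}$. Let $\mathcal H$ be the ring of proper real rational functions without poles in $\Omega$. Its *units* are the elements without zeros in $\Omega\cup\{\infty\}$. For a controller with transfer matrix $K$, put $Q=K(I-GK)^{-1}$. Call a matrix $Q$ *admissible* if
$$Q,\qquad GQ,\qquad QG,\qquad G+GQG\tag{3}$$
all have entries in $\mathcal H$. Three standard facts will be used [11], [12].

**F1.** If the spectrum of $M$ misses $\Omega$, then $Q$ is admissible. Conversely, every admissible $Q$ arises from such a controller, namely a minimal realization of $(I+QG)^{-1}Q$.

**F2.** Any finite, conjugate-symmetric set of values and derivatives at points of $\Omega$ can be interpolated in $\mathcal H$.

**F3.** Let $f,\psi\in\mathcal H$ with $\psi\ne0$. Suppose $f$ is nonzero at every zero of $\psi$ in $\Omega\cup\{\infty\}$, and positive at those which are real or infinite. Then $f+h\psi$ is a unit for some $h\in\mathcal H$.

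The *failure ratio* of component $e$ is
$$f_e=\det(sI-M_e)/\det(sI-M).$$
Write $S_k$ for the ratio of sensor $k$ and $R_l$ for that of actuator $l$. We have
$$\det(sI-M)=\det(sI-A)\det(sI-A_c)\det(I-GK),$$
and a failure sets one row or column of $G$ to zero. The determinant formula for a rank one update therefore gives
$$S_k=1+(GQ)_{kk},\qquad R_l=1+(QG)_{ll}.\tag{4}$$
Each ratio equals $1$ at infinity. Thus an $\mathcal E$-tolerant controller with rate $\alpha$ exists exactly when some admissible $Q$ makes $f_e$ a unit for every $e\in\mathcal E$.

Since $GQ$ and $QG$ have the same trace, every controller satisfies
$$\sum_{k=1}^pS_k-\sum_{l=1}^qR_l=p-q.\tag{5}$$
If one ratio is unconstrained, it can take up the slack in (5). If all must be units, (5) is a linear relation among zero-free functions, and such relations are very rigid.

## IV. Control with a Dependable Component

Form the bipartite graph which joins sensor $k$ to actuator $l$ whenever $G_{kl}\ne0$. The vertex sets of its maximal connected subgraphs are the *blocks* of (1).

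**Theorem 1.** *Let $\mathcal E$ be a set of redundant components which omits at least one component of each block. Then for every $\alpha$ there is an $\mathcal E$-tolerant controller with rate $\alpha$.*

The proof starts from a controller whose ratios are satisfactory at finitely many points.

**Lemma 1.** *Let $\mathcal E$ be a set of redundant components and let $Z\subset\Omega$ be finite and conjugate-symmetric. There is an admissible $Q$ for which $\operatorname{Re}f_e(\lambda)>0$ for all $e\in\mathcal E$ and $\lambda\in Z$.*

**Proof of Lemma 1:** Let $(\hat B,\hat C)$ denote $(B,C)$, either intact or after a failure in $\mathcal E$. For each $\lambda\in Z$ we first find a matrix $K_\lambda$ such that the numbers
$$\det(\lambda I-A-\hat BK_\lambda\hat C)\tag{6}$$
are nonzero and their ratios have positive real parts.

If $\lambda$ is not an eigenvalue of $A$, take $K_\lambda=0$. Otherwise let the $r$ columns of $V$ and of $Y$ be bases for the kernels of $\lambda I-A$ and $(\lambda I-A)^*$ respectively. Take $K_\lambda=\varepsilon B'YV^*C'$. Since $\hat BB'=\hat B\hat B'$ and $C'\hat C=\hat C'\hat C$, the number (6) equals
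$$\kappa\,\varepsilon^r\det(Y^*\hat B\hat B'Y)\det(V^*\hat C'\hat CV)+O(\varepsilon^{r+1}),$$
where $\kappa\neq0$ does not depend on the failure. Both determinants are positive by redundancy and the Hautus test, so any small $\varepsilon>0$ will do. These choices can be made conjugate-symmetric in $\lambda$.

By F2 there is a matrix $K^1$ over $\mathcal H$ with $K^1(\lambda)=K_\lambda$ on $Z$. With a minimal realization of $K^1$, the closed-loop characteristic polynomial is
$$\det(sI-A_c)\det(sI-A-BK^1C),$$
which has no zeros in $Z$. The corresponding $Q^1$ therefore gives matrices (3) without poles in $Z$. Its failure ratios on $Z$ are ratios of the numbers (6).

Choose $\theta\in\mathcal H$ equal to $1$ on $Z$ and cancelling all poles of these four matrices in $\Omega$. Let $Q^0$ be any admissible matrix, obtained for instance from an observer-based controller. The expressions (3) and (4) are affine in $Q$. Hence $\theta Q^1+(1-\theta)Q^0$ is admissible, and its ratios agree on $Z$ with those of $Q^1$. ∎

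**Proof of Theorem 1:** Put
$$d=\frac{\det(sI-A)}{(s+\alpha+1)^n},\qquad \psi=d\prod_{G_{kl}\ne0}(dG_{kl}).\tag{7}$$
Both $d$ and the entries of $dG$ belong to $\mathcal H$. Take $Q$ from Lemma 1, with $Z$ the set of zeros of $\psi$ in $\Omega$. By F3, for each $e\in\mathcal E$ there is an $h_e\in\mathcal H$ which makes $f_e+h_e\psi$ a unit.

Suppose $G_{kl}\ne0$ and $h\in\mathcal H$. Then $h\psi/G_{kl}$ is a multiple of $d^2$ in $\mathcal H$, so adding it to $Q_{lk}$ preserves admissibility. By (4), this adds $h\psi$ to $S_k$ and to $R_l$, and changes no other ratio.

Join $e\in\mathcal E$ by a simple path in the bipartite graph to a component outside $\mathcal E$. Apply the preceding modification to the successive edges with $h=h_e,-h_e,h_e,\dots$. The changes cancel at the interior vertices. Thus $f_e$ becomes a unit and no other ratio in $\mathcal E$ changes. Doing this for each $e\in\mathcal E$ completes the proof. ∎

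## V. Control with No Dependable Component

In this section $B_i=b$ for all $i\in\mathbf m$, where $b$ is a vector. Nonzero multiples of $b$ reduce to this case by scaling. Thus $q=m$, the pair $(A,b)$ is controllable, and every actuator is redundant.

Call a set of sensors *observing* if its rows form an observable pair with $A$. Let $\tau$ be the least size of an observing set. The main result is as follows.

**Theorem 2.** *Suppose that $B_i=b$, $i\in\mathbf m$, and that every sensor is redundant.*

1. *If $\tau<m$, then for every $\alpha$ there is a fully tolerant controller with rate $\alpha$.*
2. *If $\tau\ge m$, then there is a finite $\alpha^*$, depending only on (1), such that no controller of any order is fully tolerant with rate $\alpha^*$.*

With $d$ as in (7), write $G=d^{-1}P\mathbf 1'$. Here $\mathbf 1$ is the vector of ones and $P$ is the column with entries
$$P_k=\frac{c_k\operatorname{adj}(sI-A)b}{(s+\alpha+1)^n}.$$
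Say that sensor $k$ *sees* an eigenvalue $\lambda$ of $A$ if $c_k\operatorname{adj}(\lambda I-A)b\neq0$. By controllability, $\operatorname{adj}(\lambda I-A)b$ spans the eigenspace of $\lambda$. So a set is observing exactly when every eigenvalue is seen by one of its members. In particular, every eigenvalue is seen by at least two sensors.

Given $Q$, define the row $\xi'=-\mathbf 1'Q/d$. Then
$$GQ=-P\xi',\qquad G+GQG=\frac{1-\xi'P}{d}\,P\mathbf 1',\qquad S_k=1-P_k\xi_k.\tag{8}$$

### A. Construction

**Proof of Theorem 2, part 1:** Let $U$ be an observing set with $|U|<m$. For each eigenvalue $\lambda\in\Omega$, let $J_\lambda$ be the set of sensors which see it.

For $k\notin U$, use F2 to choose $\bar\xi_k\in\mathcal H$ with $P_k\bar\xi_k=1$ at each eigenvalue in $\Omega$ which $k$ sees. Put $\xi_k=\varepsilon\bar\xi_k$, with $\varepsilon>0$ so small that
$$\sum_{k\notin U}\sup_\Omega|P_k\xi_k|<1.$$
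Let $\delta=\sum_{k\notin U}P_k\xi_k$. Then $1-\delta$ and all $1-P_k\xi_k$, $k\notin U$, are units. Moreover $\delta(\lambda)=\varepsilon|J_\lambda\setminus U|\in[0,1)$.

For $k\in U$, choose $\xi_k\in\mathcal H$ so that at each eigenvalue $\lambda\in\Omega$, modulo $(s-\lambda)^n$,
$$\xi_k\equiv\frac{1-\delta}{|J_\lambda\cap U|\,P_k}\ \text{ if }k\in J_\lambda,\qquad \xi_k\equiv0\ \text{ otherwise}.$$
Then $d$ divides $1-\xi'P$ in $\mathcal H$.

For $k\in U$, the value of $1-P_k\xi_k$ at $\lambda$ is either $1$ or $1-(1-\delta(\lambda))/|J_\lambda\cap U|$. The latter is positive, because $|J_\lambda|\ge2$ forces $|J_\lambda\cap U|\ge2$ or $\delta(\lambda)>0$. At the zeros of $P_k$ in $\Omega\cup\{\infty\}$ the value is $1$. By F3 with $\psi=dP_k$, adding a multiple of $d$ to $\xi_k$ makes $1-P_k\xi_k$ a unit. Do this for each $k\in U$. The divisibility of $1-\xi'P$ by $d$ is preserved.

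Assign the sensors of $U$ to distinct actuators $\sigma(k)<m$, and put $\sigma(k)=m$ for $k\notin U$. Let $Q_{lk}=-d\xi_k$ if $l=\sigma(k)$, and $Q_{lk}=0$ otherwise. Every entry in row $l$ of $QG$ equals $-\sum_{\sigma(k)=l}P_k\xi_k$. Together with (8), this shows that $Q$ is admissible. Each $S_k$ is a unit, and each $R_l$ equals $1$, $1-\delta$, or one of the $S_k$. ∎

### B. Obstruction

Part 2 is proved by letting the rate tend to infinity. In what follows, a *sequence* is a sequence of holomorphic functions, indexed by a suppressed integer $\nu$, whose domains eventually contain each compact subset of $\mathbb C$. Let $D(r)$ be the closed disc $|s|\le r$.

For a zero-free sequence $g$, write $f\preceq g$ if $f/g$ is eventually uniformly bounded on each compact set. Write $f=o(g)$ if $f/g\to0$ uniformly on each compact set. Zero-free sequences $f$ and $g$ are *separated* if, on some fixed disc, the maxima of both $|f/g|$ and $|g/f|$ tend to infinity.

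**Proposition 1.** *Let $g_0,\dots,g_N$, $N\ge1$, be zero-free sequences, with each of $g_1,\dots,g_N$ separated from $g_0$. Suppose that $h_k\preceq g_k$ for $0\le k\le N$, and that $h_0+\cdots+h_N=0$. Then along a subsequence,*
$$h_0=o(g_0)\qquad\text{and}\qquad h_0=o(g_j)\ \text{ for some }j\ge1.$$

The first conclusion is essentially the large-disc form of the modified Cartan conjecture, proved in [10]. No novelty is claimed for it, for the use of the ordering $\preceq$, or for the Wronskian method. The case $\tau=m$ also needs the second conclusion, so a full proof is given in §V-C.

We also use Borel's theorem [8], [9, Thm. 1.8]: *zero-free entire functions which sum to zero can be partitioned into classes, each of which sums to zero and consists of constant multiples of one function.*

**Proof of Theorem 2, part 2:** Suppose that for every $\nu$ there is a fully tolerant controller with rate $\nu$. Its failure ratios form zero-free sequences. They are positive at $s=0$, since they are real, finite and nonzero on $[0,\infty)$ and equal $1$ at infinity.

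For large $\nu$, every eigenvalue $\lambda$ of $A$ lies in $\Omega$. Since $P(\lambda)\ne0$, admissibility and (8) show that $\xi$ is finite at $\lambda$ and that $\xi'P=1$ there. Hence
$$S_k(\lambda)=1\ \text{ if $k$ does not see }\lambda,\qquad\quad \sum_{k=1}^p\bigl(1-S_k(\lambda)\bigr)=1.\tag{9}$$
As $\tau\ge2$, each $S_k$ equals $1$ at some fixed eigenvalue. Redundancy gives $p>\tau\ge m$.

Consider the finite family consisting of $1$, the $S_k$ and the $R_l$. By Montel's theorem, we may pass to a subsequence along which each quotient of two members either converges to an entire function or has maximum modulus tending to infinity on a fixed disc. Two members are then separated exactly when they are incomparable under $\preceq$. Hurwitz's theorem gives the following rule.

(H) *If $f\preceq g$ and the limit of $f/g$ is nonzero at some point, then $g\preceq f$.*

Call a member $g$ *maximal* if $g\preceq f$ implies $f\preceq g$ for every member $f$. In that case each member which is not $\preceq g$ is separated from $g$. Apply the first conclusion of Proposition 1 to (5), with $h_0$ the sum of the terms which are $\preceq g$. This gives
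$$\sum_{S_k\preceq g}S_k-\sum_{R_l\preceq g}R_l-(p-m)\iota_g=o(g),\tag{10}$$
where $\iota_g=1$ if $1\preceq g$ and $\iota_g=0$ otherwise. If there are no other terms, (10) is just (5).

*Step 1: the constant $1$ is maximal.* Let $g$ be maximal and equal to $1$ or some $R_l$. Evaluate (10) at $s=0$. By positivity, some $S_k\preceq g$ has $\lim S_k(0)/g(0)>0$, so $g\preceq S_k$ by (H). It follows that every member is $\preceq$ some maximal $S_k$.

In particular, $1\preceq S_k$ for a maximal $S_k$. Since $S_k=1$ at a fixed point, (H) gives $S_k\preceq1$. Thus $1$ is maximal.

*Step 2: all but $m$ sensor ratios tend to $1$.* Take the limit in (10) with $g=1$. Each limit function is zero-free or identically zero. Discard the zero ones and apply Borel's theorem. The class containing the term $-(p-m)$ consists of constants. Its sensor limits equal $1$ by (9), and its actuator limits are positive. Since the class sums to zero, at least $p-m$ sensors satisfy $S_k\to1$.

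Let $U$ be the set of sensors whose ratios do not tend to $1$. Then $|U|\le m$, and
$$\delta:=\sum_{k\notin U}(1-S_k)=o(1).$$
If no member of $U$ saw some eigenvalue $\lambda$, then (9) would give $\delta(\lambda)=1$. Hence $U$ is observing, and so $|U|=\tau=m$.

By minimality, each $k\in U$ sees an eigenvalue $\lambda_k$ which no other member of $U$ sees. From (9),
$$S_k(\lambda_k)=\delta(\lambda_k)\to0,\qquad S_j(\lambda_k)=1\quad(j\in U,\ j\ne k).\tag{11}$$
This excludes $1\preceq S_k$, and also $S_j\preceq S_k$ for $j\in U\setminus\{k\}$. It excludes $S_k\preceq1$ as well, since (H) would then give $1\preceq S_k$. Therefore $1$ and the $S_k$, $k\in U$, are pairwise separated.

*Step 3: the sensors of $U$ use up all the actuators.* Let $k\in U$. By Step 2, $S_k$ is incomparable with $1$ and with every other sensor ratio. By Step 1 it is therefore maximal, and (10) reads
$$S_k-\sum_{R_l\preceq S_k}R_l=o(S_k).$$
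So some $R_l/S_k$ has a nonzero limit. By (H), there is an actuator $l(k)$ with $R_{l(k)}\preceq S_k\preceq R_{l(k)}$. Distinct members of $U$ give distinct actuators, because their ratios are separated. As $|U|=m$, every actuator occurs.

*Step 4: contradiction.* Identity (5) can now be written
$$-\delta+\sum_{k\in U}\bigl(S_k-R_{l(k)}\bigr)=0.$$
Apply Proposition 1 with $g_0=1$, $h_0=-\delta$, $g_k=S_k$ and $h_k=S_k-R_{l(k)}$. Along a subsequence, $\delta=o(S_k)$ for some $k\in U$. But $\delta(\lambda_k)/S_k(\lambda_k)=1$ by (11). ∎

### C. Sums of Zero-Free Functions

Proposition 1 depends on the fact that a small Wronskian forces approximate linear dependence.

**Lemma 2.** *For each $N\geq1$ there are constants $\gamma\in(0,1]$ and $c$ with the following property. Let $\phi_1,\dots,\phi_N$ be holomorphic and bounded by $1$ on $D(1)$, with Wronskian $W_N$. Then there are numbers $a_k$ with $\max|a_k|=1$ such that*
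$$\max_{D(1/8)}\Bigl|\sum a_k\phi_k\Bigr|\le c\Bigl(\max_{D(1/4)}|W_N|\Bigr)^\gamma.$$

This in turn uses a form of the classical minimum modulus estimate.

**Lemma 3.** *There is an absolute constant $\kappa>0$ with the following property. If $F$ is holomorphic and bounded by $1$ on $D(1/2)$, and $\mu=\max_{D(1/4)}|F|>0$, then $|F|\ge\mu^\kappa$ on some circle $|s|=t$ with $1/8\le t\le1/4$.*

**Proof of Lemma 3:** By the Poisson–Jensen formula, $-\log|F|$ is the sum of a nonnegative harmonic function and of Green functions $\Gamma(\cdot,a)$ of the disc $|s|<1/2$, one for each zero $a$. We claim that each summand $v$ satisfies
$$8\int_{1/8}^{1/4}\max_{|s|=t}v\;dt\le\kappa\min_{D(1/4)}v.$$
For the harmonic term, and for $|a|\ge3/8$, this is Harnack's inequality in $|s|<3/8$. For $|a|<3/8$, the left side is uniformly bounded because $\Gamma(s,a)\le-\log\bigl||s|-|a|\bigr|$. The minimum on the right then has a uniform positive lower bound, which proves the claim.

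Add these inequalities, bounding each minimum by the value at a point of $D(1/4)$ where $|F|=\mu$. The average over $t$ of $\max_{|s|=t}(-\log|F|)$ is at most $-\kappa\log\mu$, so some $t$ has the stated property. ∎

**Proof of Lemma 2:** Let $\ell_N$ be the least possible value of the left side, and put $\mu_N=\max_{D(1/4)}|W_N|$. Implied constants will depend only on $N$. The case $N=1$ is trivial. For $N>1$, induction applied to $\phi_1,\dots,\phi_{N-1}$ gives
$$\ell_N\le\ell_{N-1}=O(\mu_{N-1}^{\gamma}).\tag{12}$$
We may therefore assume $\mu_{N-1}>0$. Cauchy's estimates bound the derivatives of the $\phi_k$ of order less than $N$ on $D(1/2)$. Lemma 3, applied to a constant multiple of $W_{N-1}$, gives a circle on which $1/|W_{N-1}|=O(\mu_{N-1}^{-\kappa})$.

Near this circle, define holomorphic functions $\beta_1,\dots,\beta_{N-1}$ by
$$\phi_N^{(j)}=\sum_{k<N}\beta_k\phi_k^{(j)},\qquad0\le j\le N-2.$$
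Differentiation shows that $\sum_k\frac{d\beta_k}{ds}\phi_k^{(j)}$ is zero for $j<N-2$ and equals $W_N/W_{N-1}$ for $j=N-2$. By Cramer's rule, $d\beta_k/ds=O(\mu_N\mu_{N-1}^{-2\kappa})$ on the circle.

Fix a point $s_1$ of the circle. Integrating along it gives
$$\phi_N-\sum_{k<N}\beta_k(s_1)\phi_k=\sum_{k<N}\bigl(\beta_k-\beta_k(s_1)\bigr)\phi_k=O(\mu_N\mu_{N-1}^{-2\kappa})$$
there. By the maximum principle, the left side obeys the same bound on $D(1/8)$. One of its coefficients is $1$, so $\ell_N=O(\mu_N\mu_{N-1}^{-2\kappa})$. Combining this with (12) gives $\ell_N^{1+2\kappa/\gamma}=O(\mu_N)$, which completes the induction. ∎

**Proof of Proposition 1:** Divide by $g_0$, so that $g_0=1$. We first find numbers $a_1,\dots,a_N$, depending on $\nu$, with $\max|a_k|=1$ and
$$\eta:=\sum_{k=1}^Na_kh_k=o(g_j)\qquad\text{for all }0\le j\le N.\tag{13}$$
All estimates below hold for large $\nu$, with implied constants independent of $\nu$.

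*Growth.* Put $v_k=\log|g_k|$ and $v=\max\{0,v_1,\dots,v_N\}$. Let $T(\rho)$ be the mean of $v$ on $|s|=\rho$. It is nondecreasing because $v$ is subharmonic.

By separation, there is an $r_0\ge1$ such that on $D(r_0)$, each $v_k$, $k\geq1$, has maximum tending to $+\infty$ and minimum tending to $-\infty$. In particular, $v_k$ vanishes somewhere in $D(r_0)$.

Let $\rho\ge2r_0$. At points of $D(\rho/2)$, the Poisson kernel of $D(\rho)$ lies between $1/3$ and $3$. Hence $T(\rho)\to\infty$ as $\nu\to\infty$. Poisson's formula at a zero of $v_k$ shows that the mean of its negative part on $|s|=\rho$ is at most $9T(\rho)$. The mean of $|v_k|$ is thus at most $10T(\rho)$, and Schwarz's formula gives
$$\Bigl|\frac1{g_k}\frac{dg_k}{ds}\Bigr|\le\frac{20\rho\,T(\rho)}{(\rho-|s|)^2},\qquad|s|<\rho.\tag{14}$$

Let $\theta=\gamma/2000$, with $\gamma$ from Lemma 2. Fix $r\ge r_0$ and put $\rho_0=r/\theta$. Once $T(\rho_0)\ge2$, there is a $\rho\in[\rho_0,\rho_0+1]$ with
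$$T\bigl(\rho+1/T(\rho)\bigr)\le2T(\rho).$$
Otherwise the radii $\rho_{j+1}=\rho_j+1/T(\rho_j)$ would stay in this interval while $T(\rho_j)\ge2^jT(\rho_0)$, which is impossible. Take such a $\rho$ and write $T=T(\rho)$.

Apply (14) at radius $\rho+1/T$. The logarithmic derivative of $g_k$ is then $O(T^3)$ on $D(\rho+1/(2T))$. So $|g_k|$ varies by a bounded factor on each disc of radius $T^{-3}$ centered on $|s|=\rho$. Since $h_k\preceq g_k$, Cauchy's estimates give
$$|h_k^{(j)}|=O(T^{3j})\,|g_k|\quad\text{on }|s|=\rho,\qquad0\le k\le N,\ \ 0\le j<N.\tag{15}$$

*The Wronskian.* Let $W$ be the Wronskian of $h_1,\dots,h_N$. Because $h_0+\cdots+h_N=0$, it equals, up to sign, the Wronskian of any $N$ of these $N+1$ functions. At each point of $|s|=\rho$, omit an index for which $|g_k|$ is largest. Then (15) gives
$$\Bigl|\frac{W}{g_1\cdots g_N}\Bigr|=O(T^{3N^2})\,e^{-v}\quad\text{on }|s|=\rho.$$
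The logarithm of the left side is subharmonic, and $v\ge0$. The lower bound on the Poisson kernel therefore yields
$$\Bigl|\frac{W}{g_1\cdots g_N}\Bigr|=O(T^{3N^2})\,e^{-T/3}\le e^{-T/4}\quad\text{on }D(\rho/2).\tag{16}$$

*A smaller disc.* Put $E=e^{160\theta T}$. On $D(r)\subset D(\rho/2)$, the right side of (14) is at most $80T/\rho$. Each $v_k$ vanishes somewhere in $D(r)$, so
$$E^{-1}\le|g_k|\le E,\qquad |h_k|\le E^2\qquad\text{on }D(r).$$
The functions $E^{-2}h_k(rs)$, $k\ge1$, are thus bounded by $1$ on $D(1)$. By (16), their Wronskian is $O(e^{-T/4})$. Lemma 2 now provides coefficients for which
$$\max_{D(r/8)}|\eta/g_j|=O(E^3e^{-\gamma T/4}),\qquad0\le j\le N.$$
This tends to zero, since $480\theta<\gamma/4$. As $r$ was arbitrary, letting $r$ grow sufficiently slowly with $\nu$ gives (13).

*Induction.* After passing to a subsequence, relabeling, and multiplying $\eta$ by a number of modulus one, we may assume $a_N=1$. Then
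$$(h_0+\eta)+\sum_{k=1}^{N-1}(1-a_k)h_k=0.$$
If $N=1$, then $h_0=-\eta$ and (13) is the desired conclusion. If $N>1$, this relation satisfies the hypotheses with $N-1$ in place of $N$. By induction both conclusions hold for $h_0+\eta$, and by (13) they hold for $h_0$. ∎

## VI. Distributed Implementation

The controllers of Theorems 1 and 2 can be distributed by strong diffusive coupling, a known device used for example in [3]. Let $\mathcal N_i$ be the set of agents whose controller states agent $i$ receives. Let $E_i$ be the submatrix of the identity for which $y_i=E_i'y$. Given (2), let agent $i$ run
$$\begin{aligned}
\dot w_i&=-\omega E_i(E_i'w_i-y_i)-\omega\sum_{j\in\mathcal N_i}(w_i-w_j),\\
\dot z_i&=A_cz_i+B_cw_i-\omega\sum_{j\in\mathcal N_i}(z_i-z_j),\\
u_i&=C_{ci}z_i+D_{ci}w_i.
\end{aligned}\tag{17}$$
Here $C_{ci}$ and $D_{ci}$ are the rows of $C_c$ and $D_c$ belonging to channel $i$. A broken link removes the corresponding differences from the sums.

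**Proposition 2.** *Suppose (2) is $\mathcal E$-tolerant with rate $\alpha$. Then for all sufficiently large $\omega$, the same is true of (17) on every strongly connected neighbor graph on $\mathbf m$.*

**Proof of Proposition 2:** There are finitely many graphs and failures, so it suffices to fix one of each. The nominal case is identical.

Let $L$ be the graph's Laplacian, and let $\pi'L=0$ with $\pi'\mathbf 1=1$. As the first group of coordinates take $x$ and $\bar z=\sum\pi_iz_i$. As the second take the $w_i-y$, with $y$ the output after the failure, together with independent coordinates for the $z_i-\bar z$. The closed-loop matrix becomes
$$\begin{bmatrix}M_e&X_1\\X_2&X_3-\omega\Lambda\end{bmatrix},$$
where the $X_j$ and $\Lambda$ do not depend on $\omega$.

The eigenvalues of $\Lambda$ are among the nonzero eigenvalues of $L$ and those of the matrices obtained by adding $1$ to one diagonal entry of $L$. By strong connectivity, all have positive real parts. Add quadratic Lyapunov functions for $M_e+\alpha I$ and $-\Lambda$. For the closed-loop matrix shifted by $\alpha I$, the derivative of the sum has matrix
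$$\begin{bmatrix}-I&Y_1\\Y_1'&Y_2-\omega I\end{bmatrix},$$
with $Y_1,Y_2$ independent of $\omega$. This is negative definite for large $\omega$. ∎

## VII. Examples

**Corollary 1.** *For each $m>1$ there is a number $a^*$ with the following property. Let $a>a^*$ and*
$$A=\operatorname{diag}\{a+1,\dots,a+m\},\qquad B_i=\mathbf 1,\qquad C_i=I,\qquad i\in\mathbf m.\tag{18}$$
*For every controller (2) which stabilizes this system, the failure of some single component produces a closed-loop eigenvalue with real part at least $a-a^*$.*

**Proof of Corollary 1:** Every sensor is redundant and $\tau=m$. Let $a^*$ be the number $\alpha^*$ of Theorem 2 for $a=0$. Subtracting $aI$ from both $A$ and $A_c$ shifts the spectra of $M$ and all $M_e$ by $-a$. If all these spectra lay in $\operatorname{Re}s<a-a^*$, the shifted controller would be fully tolerant with rate $a^*$, which is impossible. Since $M$ is stable, the offending eigenvalue belongs to some $M_e$. ∎

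The smallest instance has two states and two identical channels. For every $m$, system (18) remains controllable and observable after any $m-1$ component failures. As noted in §I, a static controller even survives the loss of any $m-1$ whole agents.

Further copies of the sensors do not remove the obstruction, because they leave $\tau$ unchanged. On the other hand, one more identical channel restores every rate, by Theorem 2. So does exempting any one component from failure, by Theorem 1.

The threshold also has a computational consequence. The reduction is of the kind Olshevsky [13] used for minimal controllability.

**Corollary 2.** *It is NP-hard to decide whether a system (1) with integer matrices has fully tolerant controllers for every rate, even when all of its components are redundant.*

**Proof of Corollary 2:** Take a simple graph with $p$ vertices, none isolated, and $n$ edges, together with an integer $1\le j<p$. Put $m=j+1$, $A=\operatorname{diag}\{1,\dots,n\}$ and $b=\mathbf 1$. Let $c_k$ be the incidence row of vertex $k$, and give each channel at least one of these sensors.

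Eigenvalue $i$ is seen by exactly the two ends of edge $i$. So all components are redundant, and $\tau$ is the least size of a vertex cover. By Theorem 2, every rate is attainable exactly when the graph has a vertex cover of size at most $j$. Deciding this is NP-complete [14]. ∎

## VIII. Concluding Remarks

The fragility noted in [1] cannot always be blamed on centralized design. For system (18) with $a>a^*$, every linear time-invariant controller has it, however the controller is designed or distributed. The proof does not apply to time-varying or nonlinear controllers, such as those which detect a failure and reconfigure.

Like a fixed mode, the obstruction is structural. It rests on the actuators being parallel and on which sensors see which eigenvalues. Theorem 2 decides full tolerance only for such systems, and the corresponding test for arbitrary $B$ is left open. The bound $\alpha^*$ comes from a compactness argument and has not been computed, even for the two-state example.

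## References

[1] L. Wang, D. Fullmer, F. Liu, and A. S. Morse. Distributed control of linear multi-channel systems. arXiv:1909.11823, 2019.

[2] F. Liu, L. Wang, D. Fullmer, and A. S. Morse. Distributed feedback control of multi-channel linear systems. arXiv:1912.03890, 2019.

[3] T. Kim, D. Lee, and H. Shim. Decentralized design and plug-and-play distributed control for linear multi-channel systems. arXiv:2011.09735, 2020.

[4] C. A. Desoer and A. N. Gündeş. Stability under sensor or actuator failures. *Proc. 27th IEEE Conference on Decision and Control*, 1988.

[5] A. N. Gündeş and M. G. Kabuli. Stabilization of linear systems under nonlinear stable diagonal perturbations. *IEEE Trans. Automatic Control*, 40(7), 1995.

[6] J. Stoustrup and V. D. Blondel. Fault tolerant control: a simultaneous stabilization result. *IEEE Trans. Automatic Control*, 49(2):305–310, 2004.

[7] V. Blondel, M. Gevers, R. Mortini, and R. Rupp. Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice. *SIAM J. Control and Optimization*, 32(2), 1994.

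[8] S. Lang. *Introduction to Complex Hyperbolic Spaces*. Springer, 1987.

[9] K. Yamanoi. Bloch's principle for holomorphic maps into subvarieties of semi-abelian varieties. arXiv:2304.05715, 2023.

[10] A. Eremenko, Z. Xu, and T. Zhang. The modified Cartan conjecture. arXiv:2609.23674, 2026.

[11] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[12] D. C. Youla, J. J. Bongiorno, and C. N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica*, 10(2):159–173, 1974.

[13] A. Olshevsky. Minimal controllability problems. *IEEE Trans. Control of Network Systems*, 1(3):249–258, 2014.

[14] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.
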